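# Fair Consensus Clustering Below the Factor Two, Offline and in Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Fair consensus clustering* asks for one clustering that is as close as possible to $m$ given clusterings of $n$ points and whose clusters all represent the protected groups fairly. Existing algorithms generate candidates and repair them with a $\gamma$-approximate *closest fair clustering* routine. The best such framework, due to Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26], has ratio $\gamma+1.92$. This is about $2.9$ for two groups of equal size and about $35$ for two groups in general.

We give a deterministic polynomial-time algorithm with ratio $1+1/\sqrt2+\varepsilon\approx1.71$. It handles any fixed number of groups and any fairness rule that depends on how many members of each group a cluster contains, and it never violates the rule. No framework that sees the constraint only through a closest fair clustering routine can match this: we prove a lower bound of $\gamma+1\ge2$ for all of them. Our main tool is a decomposition of the points built from coalescing random walks. The ratio carries over to single-pass streams in near-optimal space, for both the $1$-median and the $k$-median objective. Finally, when the pairs of the inputs arrive in arbitrary order, we show that any finite approximation of $k$-median needs $\Omega(m)$ space for $k\ge5$. This answers a question of the same authors.

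## 1 Introduction

When the points of a data set are people, a clustering can decide who shares a classroom, a team or a service. A clustering that fits the data well may still leave a protected group nearly absent from some clusters. Chierichetti et al. [CKLV17] proposed to prevent this by constraining the composition of every cluster. One may require the exact proportions of the population or, more flexibly, lower and upper bounds on the share of each group [BCFN19].

A data set also often comes with several clusterings, obtained from different attributes or different agents. *Consensus clustering* summarizes them by a partition of minimum total distance to the inputs, where distance counts the pairs of points on which two partitions disagree. The problem is APX-hard [BDDJ08], and the best input is a $2$-approximation. Ailon, Charikar and Newman [ACN08] obtained the ratios $11/7$ and $4/3$, and Azgor et al. [ACC+26] recently reached $1.21+\varepsilon$.

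The guarantees are much weaker when the consensus must be fair. Chakraborty et al. [CCD+25] introduced this problem and showed that a $\gamma$-approximation for finding the closest fair clustering yields the ratio $\gamma+2$. For two groups in exact proportion, they achieved $\gamma=1$, $17$ and $33$ for the population ratios $1:1$, $p:1$ and $p:q$. For $g$ groups, $\gamma=O(g^{3.81})$ is known [CCDN26a]. The starting point of our work is the generic framework of Chakraborty, Chatterjee, Das and Nguyen [CCDN26b], which lowers the ratio to $\gamma+1.92$ and extends to streams and to the $k$-median objective. They ask how far the gap to $\gamma$ can be narrowed, whether the space for $k$-median can be reduced, and whether $k$-median can be solved in arbitrarily ordered streams.

Behind the first question lies a more basic one. Even for two equal groups, the known ratio is well above the factor $2$ that is trivial without fairness. Can a fair consensus be approximated within a factor below $2$? We show that it can, for every fixed number of groups and every rule on the composition of clusters. We also show that no generic framework can get there.

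### 1.1 Our Contribution

**Fair Consensus Clustering.** A *counting constraint* is an arbitrary rule that accepts or rejects a cluster according to its number of points in each group. Exact proportions, bounds on shares, minimum quotas and bounds on cluster sizes are all of this form, and so is any combination of them. Our main result is the following (Theorem 1).

- For any fixed number of groups and any fixed $\varepsilon>0$, fair consensus clustering under any counting constraint has a deterministic polynomial-time $(1+1/\sqrt2+\varepsilon)$-approximation.

This class includes the unconstrained problem, so it has no PTAS unless P = NP. The algorithm must also use the structure of the constraint (Theorem 7).

- An algorithm that accesses an arbitrary constraint only through $2^{o(n)}$ calls to a $\gamma$-approximate closest fair clustering routine cannot guarantee any constant ratio below $\gamma+1$.

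**Streams and the $k$-Median Objective.** We obtain the same ratio in one pass, and we identify a limit of the most general stream model (Theorems 4–6).

- For $1$-median, $O(n\log n+\log m)$ bits suffice for constant success probability, in any arrival order.
- For $k$-median, $kn\operatorname{polylog}(mn)$ bits suffice when each input arrives contiguously. The previous bound was $k^2n\operatorname{polylog}(mn)$.
- For every fixed $k\ge5$, any finite approximation in arbitrary arrival order needs $\Omega(m)$ bits, even for constant $n$.

Both upper bounds match the size of the output up to polylogarithmic factors. The table compares the ratios for exact proportional fairness.

| Problem | Previous, $1:1$ | Previous, $p:1$ | Previous, $p:q$ | This paper |
|---|---|---|---|---|
| Offline | 2.901 | 18.896 | 34.905 | **1.708** |
| Streaming $1$-median | 2.927 | 18.925 | 34.925 | **1.708** |
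| Streaming $k$-median | 3.015 | 19.257 | 35.498 | **1.708** |

The previous bounds are those of [CCDN26b], with optimized parameters where available. Those algorithms are much faster than ours, whose exponent depends on $\varepsilon$ and on the number of groups.

**Framework Overview.** We separate the similarity structure of the points from the counting constraint.

The first phase ignores the groups and partitions the points into *regions*. The second phase finds a nearly optimal fair clustering for a modified objective that gives no credit for similarity between different regions. A cluster may still take points from several regions. Regions then interact only through the numbers of points they contribute, and the task becomes a packing problem.

The price of the modified objective is twice the similarity of the pairs that the optimum joins and the regions separate. Using a random input as the regions gives only the ratio $3$. To do better, we put a token on each point and let the tokens perform coalescing random walks, driven by the inputs and by a fractional clustering. Points whose tokens meet share a region. The similarity lost by this process is bounded by the Dirichlet energy of any test function, up to a small error. One explicit test function and the AM–GM inequality give the constant $1/\sqrt2$. Since the optimum is unknown, we play this construction against a no-regret learner that proposes fractional clusterings. The result is a short list of decompositions that contains a good one for every clustering.

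### 1.2 Other Related Works

Consensus clustering is a special case of weighted correlation clustering. Correlation clustering has been studied with fairness constraints [AEKM20, AN23] and with size bounds [PM15]. Our fractional clusterings are the feasible points of the cluster LP of Cao et al. [CCL+24]; see also [GS26]. Mixing a rounding procedure with a random input goes back to [ACN08].

Several of our ingredients are classical. We approximate a centroid by a small sample as in [IKI94], and combine this with matching as in constrained $k$-means [DX15, BJK18]. Links between consensus clustering and $k$-means appear in [WLX+15]. Our dynamic program sweeps over scales in the manner of [HS88]. Coalescing walks and Dirichlet forms are treated in [AF02]. Turning best responses into an oblivious family of decompositions is familiar from tree embeddings [Räc08]. To our knowledge, the use of coalescing walks to round a clustering relaxation is new.

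For streams, we adapt the reduction to constantly many inputs from [ACC+26] and the use of coresets over an implicit candidate set from [CDK23, CCDN26b]. Streaming $k$-median in unconstrained Hamming space is studied in [EEHS26].

## 2 Preliminaries

Let $V$ be a set of $n$ points, each in one of $g$ groups. The *profile* $h(T)\in\mathbb Z_{\ge0}^g$ of a set $T\subseteq V$ lists its number of points in each group. For a profile $a$, its *size* $|a|$ is the sum of its entries. Profiles are compared coordinatewise.

**Definition 2.1 (Fair clustering).** A *counting constraint* is a set $\mathcal A$ of nonzero profiles. A clustering is *fair* if the profile of each of its clusters lies in $\mathcal A$.

There are at most $(n+1)^g$ profiles, so $\mathcal A$ may be listed in the input. We assume that a fair clustering exists. A fixed number of overlapping groups is handled by treating each membership pattern as a group.

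**Definition 2.2 (Fair consensus clustering).** Let $\operatorname{dist}(C,F)$ be the number of unordered pairs joined by exactly one of the clusterings $C$ and $F$. Given inputs $C_1,\dots,C_m$, the *$k$-median fair consensus clustering* problem asks for fair clusterings $F_1,\dots,F_k$ minimizing $\sum_i\min_j\operatorname{dist}(C_i,F_j)$. Unless stated otherwise, $k=1$.

**Matrix notation.** We identify a clustering $F$ with the matrix that has $F_{uv}=1$ if $u,v$ share a cluster and $F_{uv}=0$ otherwise. Let $w=\frac1m\sum_iC_i$. This matrix is positive semidefinite, because each $C_i$ is, and it has unit diagonal. A sum without indices runs over ordered pairs $(u,v)$, and products inside it are entrywise. Put $W=\sum w$ and $w(T)=\sum_{u,v\in T}w_{uv}$.

For a matrix $y\in[0,1]^{V\times V}$ with unit diagonal and a clustering $Y$, define
$$\operatorname{split}(y)=\sum w(1-y),\qquad \operatorname{join}(y)=\sum y(1-w),$$
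$$\operatorname{cost}(y)=\operatorname{split}(y)+\operatorname{join}(y),\qquad \operatorname{loss}(Y,y)=\sum wy(1-Y).$$
The diagonal contributes nothing to these four sums. For a clustering $F$ we have $\sum_i\operatorname{dist}(C_i,F)=\frac m2\operatorname{cost}(F)$, so the goal is to minimize
$$\operatorname{cost}(F)=W+\sum_{S\in F}\bigl(|S|^2-2w(S)\bigr).\tag{1}$$
Writing $w(1-w)=w(1-w)(1-y)+w(1-w)y$ shows that, for every $y$,
$$\sum w(1-w)\le\operatorname{cost}(y).\tag{2}$$

A *$t$-anchor in $T$* is a vector $c=\frac st(e_{v_1}+\dots+e_{v_t})$ with $s\in[n]$ and $v_1,\dots,v_t\in T$, where $e_v$ is a standard basis vector. There are at most $n^{t+1}$ of them. Each anchor defines an affine function $\ell_c(x)=2c^\top wx-c^\top wc$. The next lemma is the sampling argument of [IKI94].

**Lemma 2.3.** *For all $c$ and $x$ we have $\ell_c(x)\le x^\top wx$. Every nonempty $T$ has a $t$-anchor $c$ in $T$ with*
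$$\ell_c(\mathbf 1_T)\ge w(T)-\bigl(|T|^2-w(T)\bigr)/t.$$

*Proof.* We have $x^\top wx-\ell_c(x)=(x-c)^\top w(x-c)\ge0$. Take $s=|T|$ and draw the $v_i$ independently and uniformly from $T$. Then $c$ is an average of $t$ independent vectors with mean $\mathbf 1_T$. Since $w_{vv}=1$, the expectation of $(\mathbf 1_T-c)^\top w(\mathbf 1_T-c)$ is $(|T|^2-w(T))/t$. ∎

**Streaming Model.** We use the two models of [CCDN26b]. For each pair of points and each $j\in[m]$, the stream contains an item stating whether $C_j$ joins the pair. In an *insertion-only stream*, the items of each input are consecutive. In a *generalized insertion-only stream*, their order is arbitrary. The values $n$ and $m$, the groups and the constraint are known in advance. Space refers to the memory used while reading the stream. The final computation may use polynomial workspace.

## 3 Fair Consensus Clustering: Decompose and Pack

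In this section we state the main theorem and reduce it to two technical results.

**Theorem 1.** *For fixed $g$ and $\varepsilon>0$, fair consensus clustering under any counting constraint has a deterministic $(1+1/\sqrt2+\varepsilon)$-approximation algorithm that runs in time polynomial in $n$ and $m$.*

The first result supplies the regions. It does not involve the groups or the constraint.

**Theorem 2 (Decomposition).** *For every fixed rational $\varepsilon\in(0,1/4]$ there are a constant $\eta\in(0,\varepsilon]$ and a deterministic polynomial-time algorithm that computes a list $\mathcal Y$ of clusterings with the following property. For every clustering $F$, some $Y\in\mathcal Y$ satisfies*
$$\operatorname{loss}(Y,F)+\eta\operatorname{join}(Y)\le\Bigl(\frac1{2\sqrt2}+5\varepsilon\Bigr)\operatorname{cost}(F).$$

The term $\eta\operatorname{join}(Y)$ keeps the regions from growing too large. Without it, $Y=\{V\}$ would satisfy the bound. The second result turns regions into a fair clustering.

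**Theorem 3 (Packing).** *Fix $g$ and $\delta\in(0,1/2]$. Given a clustering $Y$, one can compute in deterministic polynomial time a fair clustering $\mathrm{Pack}(Y)$ such that, for every fair clustering $F$,*
$$\operatorname{cost}(\mathrm{Pack}(Y))\le\operatorname{cost}(F)+2\operatorname{loss}(Y,F)+6\delta\Delta,$$
*where $\Delta=\operatorname{cost}(F)+\operatorname{loss}(Y,F)+\operatorname{join}(Y)$.*

**Description of the algorithm.** Compute the list $\mathcal Y$. Run $\mathrm{Pack}(Y)$ with $\delta=\eta/3$ for each $Y\in\mathcal Y$, and return the cheapest result.

*Proof of Theorem 1.* Let $F$ be an optimal fair clustering, and let $Y$ be given by Theorem 2. Since $6\delta=2\eta$,
$$\begin{aligned}\operatorname{cost}(\mathrm{Pack}(Y))&\le(1+2\eta)\operatorname{cost}(F)+(2+2\eta)\bigl(\operatorname{loss}(Y,F)+\eta\operatorname{join}(Y)\bigr)\\&\le\bigl(1+1/\sqrt2+O(\varepsilon)\bigr)\operatorname{cost}(F).\end{aligned}$$
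Rescaling $\varepsilon$ completes the proof. ∎

## 4 Decomposition by Coalescing Random Walks

In this section we prove Theorem 2. Choose a rational $\beta\in[1/2,1]$ so close to $1/\sqrt2$ that
$$\kappa:=\max\Bigl\{\frac\beta2,\frac1{4\beta}\Bigr\}\le\frac1{2\sqrt2}+\varepsilon.$$
Let $\tau\ge81/\varepsilon^2$ be a fixed even integer. Set $\eta=\varepsilon/(6\tau+7)$ and $\lambda=\kappa+2\varepsilon$. Note that $\lambda\le1$.

A *fractional clustering* assigns weights $z_S\ge0$ to the nonempty sets $S\subseteq V$ so that $\sum_{S\ni v}z_S=1$ for every $v$. In particular, $\sum_Sz_S\le n$. Its matrix is $y_{uv}=\sum_{S\supseteq\{u,v\}}z_S$. The sets that contain exactly one of two distinct points $u,v$ have total weight $2(1-y_{uv})$.

We first construct regions for one known fractional clustering.

**Lemma 4.1.** *Given an explicitly listed fractional clustering with matrix $y$, one can compute in deterministic polynomial time a clustering $Y$ with*
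$$\operatorname{loss}(Y,y)+\eta\operatorname{join}(Y)\le\lambda\operatorname{cost}(y).$$

### 4.1 Regions for One Fractional Clustering

**Description of the algorithm.** The procedure $\mathrm{Coalesce}(z)$ works as follows.

1. Put one token on each point of $V$.
2. Repeat the following $L=\tau n$ times, independently.
   - Pick a set $S$ with probability $z_S/n$. With the remaining probability, skip this step.
   - Pick a uniformly random input $C$. The *cells* of this step are the nonempty intersections of $S$ with the clusters of $C$, together with the singletons outside $S$.
   - In each cell, independently pick a uniformly random point and move all tokens in the cell to it.
3. Pick a fresh uniformly random input $C$. Output the clustering $Y$ that joins two points when their tokens lie in the same cluster of $C$.

Tokens that meet stay together from then on.

**Analyzing a pair of tokens.** We work with real functions on $\Omega=\{(u,v):u\ne v\}$, with the standard inner product. We give every such function the value $0$ on a pair of tokens that have met. Let $\mathbf 1$ be the all-ones function on $\Omega$, and put
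$$K(u,v)=w_{uv}y_{uv},\qquad\Gamma=\operatorname{cost}(y).$$

For a choice of $S$ and $C$, define an operator $\Pi_{S,C}$ as follows. If $u,v$ lie in the same cell, then $(\Pi_{S,C}\varphi)(u,v)=0$. If they lie in different cells $X,X'$, then $(\Pi_{S,C}\varphi)(u,v)$ is the average of $\varphi$ over $X\times X'$. In both cases this is the expected value of $\varphi$ after the step, for tokens that start at $(u,v)$.

The operator $\Pi_{S,C}$ is an orthogonal projection. Its range consists of the functions that vanish inside each cell and are constant on each product of two different cells. Let
$$H=\sum_Sz_S\,\mathbb E_C\bigl[I-\Pi_{S,C}\bigr],\qquad M=I-H/n.$$
Then $M$ is the one-step transition operator of a pair of tokens, and
$$\Pr[Y_{uv}=0]=\bigl(M^L(\mathbf 1-w)\bigr)(u,v).\tag{3}$$

**Lemma 4.2.** *The matrix $M$ is symmetric, positive semidefinite and entrywise nonnegative, with row sums at most $1$. Moreover, $0\preceq H\preceq2I$ and $H\mathbf 1=K$.*

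*Proof.* The matrix $M$ is a convex combination of $I$ and the matrices $\Pi_{S,C}$, all of which have the stated properties.

The range of $\Pi_{S,C}$ contains every function supported on pairs that avoid $S$. Hence $0\preceq I-\Pi_{S,C}\preceq D_S$, where $D_S$ is the coordinate projection onto the pairs that meet $S$. The matrix $\sum_Sz_SD_S$ is diagonal with entries $2-y_{uv}\le2$.

Finally, $(I-\Pi_{S,C})\mathbf 1$ is the indicator that $u,v\in S$ and $C_{uv}=1$. Averaging over $C$ and summing over $S$ gives $w_{uv}y_{uv}$. ∎

The next lemma provides a test function of small energy. It determines the approximation ratio.

**Lemma 4.3.** *Define entrywise*
$$f=\frac{w+\beta y(1-w)}{2-y},\qquad\varphi=\mathbf 1-f,$$
*and let $\Phi=\langle\varphi,H\varphi\rangle$. Then $\|f-K\|^2\le\Gamma$ and*
$$\Phi+(2\beta-1)\sum wy(1-w)\le\beta^2\operatorname{join}(y)+\tfrac12\operatorname{split}(y).\tag{4}$$
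*In particular, $\Phi\le\Gamma$.*

*Proof.* On each pair,
$$f-K=\frac{w(1-y)^2+\beta y(1-w)}{2-y}.$$
This lies between $0$ and $w(1-y)+y(1-w)\le1$, which gives the first claim.

Since $\Pi_{S,C}$ is an orthogonal projection, every $\tilde\varphi$ in its range satisfies
$$\langle\varphi,(I-\Pi_{S,C})\varphi\rangle\le\|\varphi-\tilde\varphi\|^2.$$
Take $\tilde\varphi=\varphi$ on the pairs that avoid $S$, and use the following values on the other pairs.

| | $C_{uv}=1$ | $C_{uv}=0$ |
|---|---|---|
| both points in $S$ | $0$ | $1-\beta$ |
| exactly one point in $S$ | $1/2$ | $1$ |

This function vanishes inside cells and is constant on products of different cells, so it lies in the range.

Now average over $C$ and sum over $S$ with weights $z_S$. A pair with entries $w,y,f$ contributes to the resulting upper bound on $\Phi$ the amount
$$y\bigl[w(1-f)^2+(1-w)(\beta-f)^2\bigr]+2(1-y)\bigl[w(\tfrac12-f)^2+(1-w)f^2\bigr].$$
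Put $\nu=w+\beta y(1-w)$, so that $f=\nu/(2-y)$. Expanding the squares, this amount equals
$$wy+\beta^2y(1-w)+\tfrac12w(1-y)-\frac{\nu^2}{2-y}.$$
The number $\nu$ is the arithmetic mean of $w(2-y)$ and $y\bigl(w+2\beta(1-w)\bigr)$. By AM–GM,
$$\frac{\nu^2}{2-y}\ge wy\bigl(w+2\beta(1-w)\bigr)=wy+(2\beta-1)wy(1-w).$$
Substituting this and summing over all pairs gives (4). ∎

We now show that the energy $\Phi$ bounds the loss. This is a finite-time form of the Dirichlet principle. Its error is proportional to $\Gamma$, even when $\Gamma$ is much smaller than the total similarity $W$.

**Lemma 4.4.** *The output $Y$ of $\mathrm{Coalesce}(z)$ satisfies*
$$\mathbb E\operatorname{loss}(Y,y)\le\Phi+\varepsilon\Gamma,\qquad\mathbb E\operatorname{join}(Y)\le(6\tau+7)\Gamma.$$

*Proof.* Let $\psi=\mathbf 1-K$, and define
$$G_j=\langle K,M^j\psi\rangle,\qquad E_j=\langle\psi,HM^j\psi\rangle.$$
We have $K=H\mathbf 1=H\psi+HK$ and $H=n(I-M)$. Therefore $G_j=E_j+n(G_j-G_{j+1})$, that is,
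$$G_{j+1}=(1-1/n)\,G_j+E_j/n.\tag{5}$$
Since $1-wy\le(1-w)+(1-y)$, we also have $G_0=\sum wy(1-wy)\le\Gamma$.

The eigenvalues of $HM^j$ are $x(1-x/n)^j$, where $x\in[0,\min\{2,n\}]$ ranges over the eigenvalues of $H$. Hence $0\preceq HM^j\preceq H\preceq2I$. For $j\ge L/2$, the bound $xe^{-xj/n}\le n/(ej)$ gives $\|HM^j\|\le1/\tau$.

Write $\psi=\varphi+(f-K)$. The triangle inequality for the seminorm defined by $HM^j$, together with Lemma 4.3, gives
$$\sqrt{E_j}\le\sqrt\Phi+\sqrt{\|HM^j\|\,\Gamma}.$$
Thus $E_j\le(1+\sqrt2)^2\Gamma\le6\Gamma$ for all $j$, and $E_j\le\Phi+3\Gamma/\sqrt\tau$ for $j\ge L/2$. By (5), $G_j\le6\Gamma$ for all $j$. Applying (5) to the last $L/2$ steps gives
$$G_L\le6e^{-\tau/2}\Gamma+\Phi+3\Gamma/\sqrt\tau\le\Phi+9\Gamma/\sqrt\tau\le\Phi+\varepsilon\Gamma.$$

Entrywise, $\mathbf 1-w\le\psi$. So (3) yields the first claim:
$$\mathbb E\operatorname{loss}(Y,y)=\langle K,M^L(\mathbf 1-w)\rangle\le G_L.$$

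For the second claim, (3) and $(I-M)\mathbf 1=K/n$ show that, on $\Omega$,
$$\mathbb EY=(\mathbf 1-M^L\mathbf 1)+M^Lw=\frac1n\sum_{j<L}M^jK+M^LK+M^L(w-K).$$
We have $\mathbb E\operatorname{join}(Y)\le\langle\psi,\mathbb EY\rangle$. Also, $M^L\psi\le\mathbf 1$ and $w-K=w(1-y)\ge0$. Hence
$$\mathbb E\operatorname{join}(Y)\le\frac1n\sum_{j<L}G_j+G_L+\operatorname{split}(y)\le(6\tau+7)\Gamma.\qquad∎$$

*Proof of Lemma 4.1.* With probability $1/(2\beta)$, let $Y=\mathrm{Coalesce}(z)$. Otherwise let $Y$ be a uniformly random input. A random input has expected loss $\sum wy(1-w)$, and by (2) its expected join is at most $\Gamma$. Lemma 4.4 and (4) give
$$\begin{aligned}\mathbb E\operatorname{loss}(Y,y)&\le\frac{\Phi+(2\beta-1)\sum wy(1-w)}{2\beta}+\varepsilon\Gamma\\&\le\frac\beta2\operatorname{join}(y)+\frac1{4\beta}\operatorname{split}(y)+\varepsilon\Gamma\le(\kappa+\varepsilon)\Gamma.\end{aligned}$$
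Moreover, $\eta\,\mathbb E\operatorname{join}(Y)\le\varepsilon\Gamma$. So the required bound holds in expectation.

We derandomize by conditional expectations. The quantity $\operatorname{loss}(Y,y)+\eta\operatorname{join}(Y)$ is affine in $Y$. Given the token positions after $j$ steps, its expectation can therefore be read from $M^{L-j}(\mathbf 1-w)$, which is computable in polynomial time. When a step is only partly fixed, we also average over the possible next positions of each pair of tokens. We fix in turn the branch, then in each step the pair $(S,C)$ or a skip and the point of each cell, and finally the last input. Each choice has polynomially many options. ∎

### 4.2 Regions for All Clusterings

*Proof of Theorem 2.* If all inputs are equal, then $Y=C_1$ has zero loss and zero join, and we output it. Otherwise every clustering $F$ has $\operatorname{cost}(F)\ge2/m$.

Define $U(Y,y)=\operatorname{loss}(Y,y)+\eta\operatorname{join}(Y)-\lambda\operatorname{cost}(y)$. Let $Q_Y$ be the matrix with entries $w_{uv}Y_{uv}+\lambda$. It is positive semidefinite, being a block-diagonal restriction of $w$ plus a positive multiple of the all-ones matrix. Expanding the definitions gives
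$$U(Y,y)=\eta\operatorname{join}(Y)-\lambda W+\sum y\bigl((1+2\lambda)w-Q_Y\bigr).\tag{6}$$

*A concave surrogate.* Let $t=\lceil3/\varepsilon\rceil$, and let $c$ range over the $t$-anchors in $V$. Let $\mathcal P$ be the polytope of all points $\xi=(\mu_c,x_c)_c$, with $\mu_c\in\mathbb R$ and $x_c\in\mathbb R^V$, that satisfy
$$0\le x_{cv}\le\mu_c\le1\ \text{ for all }c,v,\qquad\sum_cx_{cv}=1\ \text{ for all }v.$$
It has polynomial size. Put $p_c=x_c/\mu_c$, with $p_c=0$ if $\mu_c=0$, and define
$$q_c(p)=(1+2\lambda)\ell_c(p)-p^\top Q_Yp,\qquad\tilde U_Y(\xi)=\eta\operatorname{join}(Y)-\lambda W+\sum_c\mu_cq_c(p_c).$$
Each $q_c$ is concave. So on $\mathcal P$, the linear function
$$(\mu',x')\mapsto\mu'q_c(p_c)+\nabla q_c(p_c)^\top(x'-\mu'p_c)$$
bounds the $c$-th summand from above, with equality at $\xi$. Hence $\tilde U_Y$ is concave and has computable supergradients with entries $O(n^2)$. We need two further properties.

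*(a) Given $\xi\in\mathcal P$, we can compute $Y$ with $\tilde U_Y(\xi)\le0$.* Koller and Megiddo [KM94] construct in polynomial time an explicit, pairwise independent distribution on $\{0,1\}^V$ with prescribed rational marginals and polynomial support. For each $c$, take such a distribution with marginals $p_c$ and scale it by $\mu_c$. Add these up and drop the empty set. The result is a fractional clustering with
$$y_{uv}=\sum_c\mu_cp_{cu}p_{cv}\quad(u\ne v),\qquad y_{vv}=1\ge\sum_c\mu_cp_{cv}^2.$$
The diagonal entries of $(1+2\lambda)w-Q_Y$ equal $\lambda>0$. Therefore (6) and Lemma 2.3 give $\tilde U_Y(\xi)\le U(Y,y)$ for every $Y$. Lemma 4.1 finds $Y$ with $U(Y,y)\le0$.

*(b) Every clustering $F$ has a point $\xi_F\in\mathcal P$ with $\tilde U_Y(\xi_F)\ge U(Y,F)-\varepsilon\operatorname{cost}(F)$ for all $Y$.* For each $S\in F$, take the anchor $c$ from Lemma 2.3 and set $\mu_c=1$ and $x_c=\mathbf 1_S$. These anchors are distinct because their supports are disjoint. Set all other variables to zero. By (6),
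$$U(Y,F)-\tilde U_Y(\xi_F)\le\frac{1+2\lambda}t\sum_{S\in F}\bigl(|S|^2-w(S)\bigr)\le\varepsilon\operatorname{join}(F).$$

*Building the list.* Start at any $\xi_1\in\mathcal P$ and run $R$ rounds of online gradient ascent [Zin03]. In round $i$, obtain $Y_i$ from $\xi_i$ by (a). Let $d_i$ be the supergradient of $\tilde U_{Y_i}$ at $\xi_i$, and let $\xi_{i+1}$ be the Euclidean projection of $\xi_i+\sigma d_i$ onto $\mathcal P$. Output $\mathcal Y=\{Y_1,\dots,Y_R\}$.

Let $D=\operatorname{poly}(n)$ bound both the diameter of $\mathcal P$ and the norms $\|d_i\|$. For every $\xi\in\mathcal P$,
$$2\sigma\,d_i^\top(\xi-\xi_i)\le\|\xi_i-\xi\|^2-\|\xi_{i+1}-\xi\|^2+\sigma^2D^2.$$
Sum over $i$, and use concavity and $\tilde U_{Y_i}(\xi_i)\le0$. This gives
$$\frac1R\sum_i\tilde U_{Y_i}(\xi)\le\frac{D^2}{2\sigma R}+\frac{\sigma D^2}2.$$
For $\sigma=\varepsilon/(mD^2)$ and $R=\lceil m^2D^4/\varepsilon^2\rceil$, the right side is at most $\varepsilon/m$.

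Each projection is a convex quadratic program and is solvable in polynomial time. To keep bit lengths polynomial, we round $\xi_i+\sigma d_i$ to a grid before projecting. A fine enough inverse-polynomial grid adds at most $\varepsilon/m$ to the bound.

Finally, take $\xi=\xi_F$. By (b), some $i$ satisfies
$$U(Y_i,F)\le\varepsilon\operatorname{cost}(F)+2\varepsilon/m\le2\varepsilon\operatorname{cost}(F).$$
Since $\lambda+2\varepsilon\le\frac1{2\sqrt2}+5\varepsilon$, the theorem follows. ∎

## 5 Packing the Regions into Fair Clusters

In this section we prove Theorem 3. We call the clusters of $Y$ *regions*.

**Definition 5.1 (Plan).** A *plan* consists of bins and cores. The *bins* are a list of profiles in $\mathcal A$ with sum $h(V)$. The *cores* are disjoint nonempty sets, each contained in a region and assigned to a bin. The profiles of the cores assigned to a bin $a$ must sum to at most $a$. The *value* of the plan is
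$$W+\sum_{\text{bins }a}|a|^2-2\sum_{\text{cores }T}w(T).$$

In each group, the number of points outside the cores equals the number of free places in the bins. Filling these places arbitrarily gives a fair clustering. By (1) and $w\ge0$, its cost is at most the value of the plan. So it suffices to find a plan of small value.

Let $B=\lceil2g/\delta^2\rceil$. A profile is *round* if it equals $2^jb$ for an integer $j\ge0$ and a profile $b$ with $1\le|b|\le B$.

Every nonempty set $T$ can be given a round profile by deleting at most $\delta^2|T|$ points. Indeed, take the least $j\ge0$ with $|T|\le2^jB$ and round each group count down to a multiple of $2^j$. This deletes nothing if $j=0$. Otherwise it deletes fewer than $g2^j<2g|T|/B\le\delta^2|T|$ points.

A plan is *regular* if every core $T$ in a region $P$ has $|T|\ge\delta|P|/2$, and every bin $a$ is designated as one of two kinds:

- a *private* bin has exactly one core;
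- a *shared* bin has any number of cores, possibly none, each with a round profile of size at least $\delta|a|/2$.

Private bins avoid rounding when one core nearly fills its bin. Such a cluster may cost too little to pay for any rounding.

**Lemma 5.2.** *For every fair $F$ there is a regular plan of value at most $\operatorname{cost}(F)+2\operatorname{loss}(Y,F)+4\delta\Delta$ in which each core lies inside a cluster of $F$.*

*Proof.* Create a bin $h(S)$ for each $S\in F$. Its cores are the nonempty sets $T=S\cap P$ with $P\in Y$. By (1), this plan has value exactly $\operatorname{cost}(F)+2\operatorname{loss}(Y,F)$.

Give the core $T=S\cap P$ the budget
$$b_T=|T|(|S|-|T|)+|T|(|P|-|T|).$$
The budgets sum to $\sum F(1-Y)+\sum Y(1-F)$. The first sum is at most $\operatorname{loss}(Y,F)+\operatorname{join}(F)$, and the second is at most $\operatorname{join}(Y)+\operatorname{split}(F)$. So the total budget is at most $\Delta$.

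First discard each core with $|T|<\delta\max\{|S|,|P|\}$. Such a core has $b_T\ge(1/\delta-1)|T|^2\ge|T|^2/(2\delta)$. Discarding it raises the value by at most $2|T|^2\le4\delta b_T$.

If a surviving core has $|T|>(1-\delta)|S|$, then all other cores of its bin were discarded. Make this bin private. Make all other bins shared, and trim their cores to round profiles. Before trimming, such a core has $|S|-|T|\ge\delta|S|$, so $b_T\ge\delta|T|^2$. Trimming lowers $w(T)$ by at most $2\delta^2|T|^2$, and hence raises the value by at most $4\delta b_T$.

Each trimmed core keeps at least half of its points, so the plan is regular. Each core was charged at most once. ∎

Next we show that it is enough to know the profiles of the cores.

**Lemma 5.3.** *Let $P$ be a region, and let $b_1,\dots,b_r$ be nonzero profiles with $r\le2/\delta$ and $\sum_ib_i\le h(P)$. In polynomial time we can find disjoint sets $T_1,\dots,T_r\subseteq P$ with these profiles such that*
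$$\sum_iw(T_i)\ge\sum_iw(T_i^*)-\delta\sum_i\bigl(|T_i^*|^2-w(T_i^*)\bigr)$$
*for all disjoint sets $T_1^*,\dots,T_r^*\subseteq P$ with the same profiles.*

*Proof.* Enumerate all $r$-tuples $(c_1,\dots,c_r)$ of $\lceil1/\delta\rceil$-anchors in $P$. For each tuple, maximize $\sum_i\ell_{c_i}(\mathbf 1_{T_i})$ over disjoint sets with the given profiles. The objective is affine, so this is a maximum-weight assignment of points to places of their own group. Keep the best solution over all tuples. By the second part of Lemma 2.3, its objective is at least the right side of the claim. By the first part, it is at most the left side. ∎

We call these sets the *standard cores* for $P$ and the list $(b_1,\dots,b_r)$.

**Description of the algorithm.** The procedure $\mathrm{Pack}(Y)$ finds a regular plan of minimum value among those that use standard cores in every region, and then fills its bins. It builds the plan by a sequence of decisions. For $s=1,\dots,n$, it does the following.

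1. For each region $P$ of size $s$, choose a possibly empty list of profiles $b_i$ with $|b_i|\ge\delta s/2$ and $\sum_ib_i\le h(P)$. Pay $-2\sum_iw(T_i)$ for its standard cores. For each $i$, either open a private bin $a\in\mathcal A$ with $a\ge b_i$ and pay $|a|^2$, or *offer* $b_i$. Only round profiles may be offered.
2. Up to $n$ times, open a shared bin $a\in\mathcal A$ of size $s$ and pay $s^2$. The bin *requests* a possibly empty list of round profiles, each of size at least $\delta s/2$, with sum at most $a$.

A sequence is *valid* if its bins sum to $h(V)$ and each round profile is offered as often as it is requested. Matching offers to requests turns a valid sequence into a regular plan with standard cores. Every such plan arises in this way, and its value is $W$ plus the total payment.

**Running time analysis.** A profile $b$ can be offered or requested only while $|b|\le s\le2|b|/\delta$. So at stage $s$ of a valid sequence, the number of offers minus the number of requests can be nonzero only for round profiles of size in $[\delta s/2,s]$. There are at most $(B+1)^g(1+\log_2(2/\delta))$ such profiles, which is a constant. Each difference lies in $[-n,n]$.

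A dynamic program records the position in the sequence, these differences, and the sum of the bins opened so far. It rejects a state if the sum is not at most $h(V)$, or if a profile leaves the size window with a nonzero difference. There are polynomially many states, and each decision has $n^{O(g/\delta)}$ options. A cheapest valid sequence is therefore a shortest path in an acyclic graph of polynomial size.

*Proof of Theorem 3.* Take the plan of Lemma 5.2. In each region, replace its cores by the standard cores with the same profiles. The plan stays regular. The old cores are disjoint and lie inside clusters of $F$, so their quantities $|T|^2-w(T)$ sum to at most $\operatorname{join}(F)$. By Lemma 5.3, the value rises by at most $2\delta\operatorname{join}(F)\le2\delta\Delta$. The dynamic program finds a plan that is at least as good. ∎

## 6 Streaming 1-Median Fair Consensus Clustering

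In this section we show that a constant number of inputs is enough to attain the offline ratio.

**Theorem 4.** *Fix $g$ and $\varepsilon>0$, and let $\pi\in(0,1)$. In one pass over a generalized insertion-only stream, one can compute a fair clustering that is a $(1+1/\sqrt2+\varepsilon)$-approximation with probability at least $1-\pi$. The algorithm uses $O((n\log n+\log m)\log(2/\pi))$ bits of space and polynomial time.*

Let $\rho\le2$ be the ratio of the algorithm of Theorem 1. The theorem rests on the following lemma, whose unconstrained version appears in [ACC+26].

**Lemma 6.1.** *Let $w$ be the mean of a distribution over clusterings, let $\operatorname{cost}$ be defined from $w$, and let $F$ be fair. Run the algorithm of Theorem 1 on $t$ independent samples, and call its output $\hat F$. Then*
$$\mathbb E\operatorname{cost}(\hat F)\le(\rho+4/\sqrt t)\operatorname{cost}(F).$$

*Proof.* Let $\hat w$ be the mean of the samples, with cost function $\widehat{\operatorname{cost}}$. Then
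$$\operatorname{cost}(\hat F)-\operatorname{cost}(F)=\widehat{\operatorname{cost}}(\hat F)-\widehat{\operatorname{cost}}(F)+2\sum(\hat w-w)(\hat F-F).$$
Since $\mathbb E\,\widehat{\operatorname{cost}}(F)=\operatorname{cost}(F)$, the first difference on the right has expectation at most $(\rho-1)\operatorname{cost}(F)$. By (2),
$$\mathbb E\sum(\hat w-w)^2=\tfrac1t\sum w(1-w)\le\tfrac1t\operatorname{cost}(F).$$
By the triangle inequality,
$$\sum(\hat F-F)^2\le\widehat{\operatorname{cost}}(\hat F)+\widehat{\operatorname{cost}}(F)\le3\,\widehat{\operatorname{cost}}(F).$$
By Cauchy–Schwarz, the last term of the first display has expectation at most $2\sqrt{3/t}\,\operatorname{cost}(F)$. ∎

*Proof of Theorem 4.* Before the stream starts, draw $R=O(\varepsilon^{-1}\log(2/\pi))$ batches of $t=\lceil16/\varepsilon^2\rceil$ random indices each. Also draw an evaluation batch of $O(\varepsilon^{-2}\log(2R/\pi))$ indices. For each sampled index, maintain a union–find structure and merge two points whenever that input is reported to join them. This recovers the sampled inputs in any arrival order, within the stated space.

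Run Theorem 1 on each of the $R$ batches. By Lemma 6.1 and Markov's inequality, with probability at least $1-\pi/2$ some candidate has ratio at most $(1+\varepsilon)(\rho+\varepsilon)$.

Following [Ind99], return the candidate that is best on the evaluation batch. For two candidates $F,F'$ and any input $C$,
$$|\operatorname{dist}(C,F)-\operatorname{dist}(C,F')|\le\operatorname{dist}(F,F')\le\tfrac12\bigl(\operatorname{cost}(F)+\operatorname{cost}(F')\bigr).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\pi/2$ every difference $\operatorname{cost}(F)-\operatorname{cost}(F')$ is estimated to within $\varepsilon(\operatorname{cost}(F)+\operatorname{cost}(F'))$. The returned candidate is then within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best one. Rescale $\varepsilon$. ∎

## 7 Streaming $k$-Median Fair Consensus Clustering

In this section we extend the ratio to $k$ representatives. The algorithm can also be run offline.

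**Theorem 5.** *Fix $g$ and $\varepsilon>0$, and let $k\le m$. In one pass over an insertion-only stream, one can compute a $(1+1/\sqrt2+\varepsilon)$-approximate $k$-median fair consensus clustering with probability at least $1-1/m$. The space is $kn\operatorname{polylog}(mn)$ bits, and the query time is $(k\log m)^{O(k)}\operatorname{poly}(n)$.*

We use the following coreset construction of Cohen-Addad, Saulpic and Schwiegelshohn, started from a constant-factor solution whose centers are input points.

**Lemma 7.1 ([CSS21]).** *Let $Q$ be a positively weighted set of points in a finite metric space $X$. There is a randomized polynomial-time algorithm that uses only the distances within $Q$ and an upper bound on $|X|$, and returns a positively weighted subset of $Q$ of size $k\operatorname{poly}(1/\varepsilon,\log(|X|/\pi))$. With probability at least $1-\pi$, this subset preserves the $k$-median objective of every choice of $k$ centers in $X$ up to a factor $1\pm\varepsilon$.*

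**Description of the algorithm.** Let $t=\lceil16/\varepsilon^2\rceil$. Let $X$ consist of the inputs, an optimal solution $F_1^*,\dots,F_k^*$, and the outputs of Theorem 1 on all $t$-tuples of inputs. The algorithm needs only the bound $|X|\le m^t+2m$.

1. Reconstruct each arriving input by union–find. Maintain a coreset $Q$ by merge-and-reduce [HM04], applying Lemma 7.1 with accuracy $\Theta(\varepsilon/\log m)$ and failure probability $1/m^2$.
2. At the end, run Theorem 1 on every $t$-tuple of members of $Q$. Return the $k$ resulting candidates with the smallest objective on $Q$.

*Proof of Theorem 5.* Merge-and-reduce has $O(\log m)$ levels and makes at most $m$ calls to Lemma 7.1. It stores $k\operatorname{polylog}m$ clusterings. With probability at least $1-1/m$, the set $Q$ preserves the objective of all $k$-tuples from $X$ up to a factor $1\pm\varepsilon$. Step 2 examines at most $|Q|^{tk}$ solutions, which gives the query time.

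Assign each member of $Q$ to its nearest $F_i^*$. After normalizing weights, each nonempty class is a distribution over clusterings. By Lemma 6.1, some $t$-tuple from the class gives a candidate whose cost on the class is at most $\rho+\varepsilon$ times that of $F_i^*$. So the returned solution has objective at most $(\rho+\varepsilon)(1+\varepsilon)\mathrm{OPT}$ on $Q$. All candidates lie in $X$, so its true objective is larger by a factor of at most $1/(1-\varepsilon)$. Rescale $\varepsilon$. ∎

Theorem 5 needs each input to arrive contiguously. The next theorem, proved in Appendix A, shows that this assumption cannot be dropped.

**Theorem 6.** *For every fixed $k\ge5$, the following holds with $n=2k+10$. Any $p$-pass algorithm for generalized insertion-only streams that achieves a finite ratio for $k$-median fair consensus clustering with probability at least $9/10$ uses $\Omega(m/p)$ bits. This holds for two equal groups in exact proportion, and also with no constraint.*

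## 8 Conclusion and Future Work

Fair consensus clustering can be approximated within $1+1/\sqrt2+\varepsilon$ under every counting constraint on a fixed number of groups, both offline and in near-optimal streaming space. Black-box use of closest fair clustering cannot reach this ratio. The decomposition theorem is independent of the constraint, so it applies to any other constraint for which the packing step can be solved.

Several questions remain. We do not know whether fairness forces any loss relative to the unconstrained ratio $1.21$. Our running time is impractical, and a near-linear algorithm with ratio below $2$ would be valuable. The packing step needs a fixed number of groups, and we leave open whether exact proportions allow a ratio below $2$ for arbitrarily many. Finally, Theorem 6 does not cover $k\in\{2,3,4\}$.

## References

- [ACC+26] S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343, 2026.
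- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM* 55(5), 2008.
- [AEKM20] S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. AISTATS 2020.
- [AF02] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- [AN23] S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. AISTATS 2023.
- [BCFN19] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
- [BDDJ08] P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang. On the approximation of correlation clustering and consensus clustering. *JCSS* 74(5), 2008.
- [BJK18] A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.* 62, 2018.
- [CCD+25] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen, R. Nobahari. Towards fair representation: Clustering and consensus. COLT 2025.
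- [CCDN26a] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: Algorithms and applications. AAAI 2026.
- [CCDN26b] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. A generic framework for fair consensus clustering in streams. AAMAS 2026. arXiv:2602.11500.
- [CCL+24] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. STOC 2024.
- [CDK23] D. Chakraborty, D. Das, R. Krauthgamer. Clustering permutations: New techniques with streaming applications. ITCS 2023.
- [CKLV17] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- [DX15] H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. SODA 2015.
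- [EEHS26] T. El Ghazi, J. Ellert, C.-C. Huang, T. Starikovskaya. Streaming algorithms for computing coresets and $k$-median clustering in the Hamming space. arXiv:2608.24347, 2026.
- [GS26] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.
- [HM04] S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.
- [HS88] D. Hochbaum, D. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. *SIAM J. Comput.* 17(3), 1988.
- [IKI94] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
- [Ind99] P. Indyk. Sublinear time algorithms for metric space problems. STOC 1999.
- [KM94] D. Koller, N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* 7(2), 1994.
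- [PM15] G. Puleo, O. Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. *SIAM J. Optim.* 25(3), 2015.
- [Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106(2), 1992.
- [WLX+15] J. Wu, H. Liu, H. Xiong, J. Cao, J. Chen. K-means-based consensus clustering: A unified view. *IEEE TKDE* 27(1), 2015.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Missing Details from Section 7

*Proof of Theorem 6.* We reduce from set disjointness. Alice holds $x\in\{0,1\}^N$ and Bob holds $x'\in\{0,1\}^N$, and at most one coordinate is $1$ in both. Deciding with bounded error whether such a coordinate exists takes $\Omega(N)$ bits of communication, even with public randomness [Raz92]. Let $N=m-k$.

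The points form $k+5$ couples, each with one point from each group. All inputs keep the couples together and are therefore fair. Divide the couples into sets $V_A$, $V_B$ and $V_0$ of three, two and $k$ couples. Fix three distinct clusterings of $V_A$, numbered $0,1,2$, and two of $V_B$, numbered $0,1$. Let $C(a,b)$ use clustering $a$ on $V_A$, clustering $b$ on $V_B$, and the single cluster $V_0$.

There are $k-1$ fixed inputs. They are $C(0,0)$, $C(1,0)$, $C(2,0)$, $C(0,1)$, and $k-5$ further distinct clusterings that split $V_0$.

The players append a *planted* coordinate that is $1$ in both strings. They then permute the $N+1$ coordinates uniformly at random and draw independent uniform labels $r_j\in\{1,2\}$, using public randomness. Coordinate $j$ gives the input $C(x_jr_j,x'_j)$. Alice can generate all items for pairs inside $V_A$, and Bob can generate the rest. Each does so in a fixed order. They can thus simulate a $p$-pass algorithm with $s$ bits of space using $O(ps)$ bits of communication.

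Let $r$ be the label of the planted coordinate. The players answer "disjoint" exactly when the output contains $C(r,1)$ and does not contain $C(3-r,1)$.

If the original strings are disjoint, there are exactly $k$ distinct inputs: the fixed ones and $C(r,1)$. The optimum is zero, so a finite approximation must output exactly these clusterings. The players answer "disjoint" with probability at least $9/10$.

Otherwise, two coordinates are $1$ in both extended strings, and with probability $1/2$ their labels differ. Conditioned on this event and on the whole stream, each of the two is equally likely to be the planted one. So the conditional probability of answering "disjoint" is at most $1/2$, and the overall probability is at most $3/4$.

A constant number of repetitions separates $9/10$ from $3/4$. Hence $ps=\Omega(m)$. ∎

## B A Barrier for Generic Frameworks

A generic framework must work for an arbitrary family $\mathcal F$ of feasible clusterings. It accesses the family through a *$\gamma$-close oracle*. Given a clustering $C$, the oracle returns a member of $\mathcal F$ within distance $\gamma\min_{F\in\mathcal F}\operatorname{dist}(C,F)$ of $C$.

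**Theorem 7.** *Fix $\gamma\ge1$ and $\varepsilon\in(0,1)$. Consider a randomized algorithm with unlimited running time that accesses $\mathcal F$ only through $2^{o(n)}$ calls to a $\gamma$-close oracle. For infinitely many $n$, there are two inputs, a family and an oracle on which the algorithm returns a feasible $(\gamma+1-\varepsilon)$-approximation with probability only $o(1)$.*

*Proof.* Let $\theta=\varepsilon/(2\gamma)$ and $r=\lfloor\gamma(1-\theta)N/2\rfloor$. The point set consists of $N$ disjoint *special pairs* and $2r$ extra points. The first input has only singletons. The second joins exactly the special pairs. The average distance from a clustering $F$ to the two inputs is $N/2+e(F)$, where $e(F)$ counts the non-special pairs joined by $F$.

Let $\mathcal B=\{F:e(F)\ge r\}$. Every clustering $C$ is within distance $r$ of $\mathcal B$. Indeed, if $e(C)<r$, then at least $2(r-e(C))$ extra points are singletons in $C$, and we can join $r-e(C)$ disjoint pairs of them. For each $C$, fix a nearest member $b(C)$ of $\mathcal B$.

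Let $F^*$ join each special pair independently with probability $1/2$ and join nothing else. Put $\mathcal F=\mathcal B\cup\{F^*\}$. The optimal average distance is $N/2$.

Call $C$ *far* if $\operatorname{dist}(C,F^*)\ge(1-\theta)N/2$. On a far query, the oracle returns $b(C)$. This is valid, because $b(C)$ is nearest in $\mathcal B$ and
$$\operatorname{dist}(C,b(C))\le r\le\gamma\operatorname{dist}(C,F^*).$$
On other queries, it returns an exact nearest member of $\mathcal F$.

Consider the run of the algorithm in which every query $C$ is answered by $b(C)$. This run is independent of $F^*$. By Hoeffding's inequality, a fixed clustering fails to be far with probability at most $e^{-\theta^2N/2}$. Since $n=\Theta(N)$, with probability $1-o(1)$ all queries of this run and its output are far. In that case the true run is identical to it, and the output is not $F^*$. A feasible output then lies in $\mathcal B$, and its ratio is at least
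$$1+2r/N\ge\gamma+1-\varepsilon/2-2/N>\gamma+1-\varepsilon$$
for large $N$. Averaging over $F^*$ gives a fixed family with the stated property. ∎
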